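\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\emax}{\epsilon_{\max}}

\title{Threshold Heterogeneity and Freezing Time in the\\ Complement Hegselmann--Krause Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the complement Hegselmann--Krause model, each of $n$ agents averages its scalar state with the states of the agents that are farther from it than a symmetric pairwise threshold. Etesami obtained these dynamics as a unit-step quasi-Newton method for a saddle-point problem and noted that they converge. We ask how long they take to freeze, and show that the answer is governed by the ratio $1+\delta$ of the largest threshold to the smallest. Suppose that the initial spread is at most a fixed multiple of the largest threshold. With equal thresholds, the dynamics freeze in $O(n)$ steps. For $(\ln n)^2/n\le\delta\le n$, the worst-case freezing time is $\exp(\Theta(\sqrt{n\delta}))$. It is polynomial in $n$ if and only if $\delta=O((\ln n)^2/n)$. The upper bound comes from a convex Lyapunov function, the expected maximum of an exponential over a random set of agents, and improves the bound $\exp(O(n\ln n))$ given by the $s$-energy method. The lower bound is an exactly solvable binary counter that uses five threshold values and survives small perturbations. Finally, for fixed $\delta$ and initial spread at most the largest threshold, every fixed step size in $(0,1)$ gives a polynomial freezing time.
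\end{abstract}

\section{Introduction}

Most models of state-dependent networks connect agents whose states are close. There are also natural settings in which a link is formed because two states are far apart. Here are two.

\smallskip\noindent
\emph{-- Synchronization with tolerances}: Two devices must keep their clocks or loads within a given tolerance, and they exchange corrections only while it is violated. Different pairs may have different tolerances.

\smallskip\noindent
\emph{-- Conflict resolution}: Two people ignore a small difference of opinion but negotiate over a large one. How large it must be depends on the pair.

\smallskip
The simplest averaging rule of this kind appears in \cite[Example 6]{etesami}, where it is called the complement of the Hegselmann--Krause (HK) model. Agents $i$ and $j$ are neighbors when $|x_i-x_j|>\epsilon_{ij}=\epsilon_{ji}$, and each agent moves to the average of its own state and those of its neighbors. In \cite{etesami} the rule arises from a zero-sum game between the states and the network, as a quasi-Newton iteration for the convex function
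\[
\Phi(\x)=\tfrac14\sum_{i\ne j}\max\{(x_i-x_j)^2-\epsilon_{ij}^2,\,0\}.
\]
Since the network is undirected and the objective is convex, one might expect a polynomial running time. Our objective is to determine the running time in the worst case. It turns out that small differences among the thresholds are enough to make it superpolynomial.

\subsection{Related Work}

The classical HK model \cite{hk} with a common confidence bound freezes in $O(n^3)$ steps on the line \cite{bbcn,mt}, and Ye and Goel recently matched this bound \cite{yg}. With agent-specific bounds the network is directed, and the dynamics need not converge \cite{et}. These results concern links between nearby agents and do not apply to the complement model.

For the complement model, it is pointed out in \cite{etesami} that $\Phi$ need not decrease under unit steps. A footnote there observes that the sorted vector of pairwise distances decreases lexicographically, which gives no rate. Convergence also follows from general results on bidirectional averaging \cite{lorenz}. The best applicable rate that we know comes from Chazelle's $s$-energy \cite{ch11,ch19}. The following is \cite[Theorem 1.2]{ch19}, specialized to equal weights.

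\begin{theorem}\label{thm:chazelle}
Let $n$ agents in $[0,1]$ repeatedly average their own states with those of their neighbors in an arbitrary sequence of undirected graphs. For $2^{-n}\le\epsilon\le 1/2$, the number of steps at which some edge has length at least $\epsilon$ is $O(n\log\frac1\epsilon)^{n-1}$.
\end{theorem}

If the initial spread is at most polynomially larger than the smallest threshold, this bounds the freezing time by $\exp(O(n\ln n))$.

In the other direction, fluctuating degrees can make equal-neighbor averaging, or the corresponding random walk, exponentially slow \cite{csm,akl,ot}. Our lower bound also exploits unequal degrees. In those examples, however, the graphs are supplied from outside and their edges may be arbitrarily short. Here the states must generate the graphs, and every edge is long. Slow convergence generated by the states themselves is known for flocking, which is a second-order model \cite{flock}.

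Two further ideas that we use have precedents. Geometrically weighted sums of sorted states serve as potentials in \cite{ht,ch11,ch19}. A chain of gadgets whose frequencies differ by factors of two is a standard route to exponential lower bounds, for instance for $k$-means \cite{vattani}. We are not aware of an earlier study of the freezing time of the complement model.

\subsection{Contributions and Organization}

Let the thresholds differ by a factor of at most $1+\delta$, and let the initial spread be at most a fixed multiple of the largest threshold. Our main result, Theorem~\ref{thm:main}, is that for scalar states the worst-case freezing time is
\[
\exp\big(\Theta(\sqrt{n\delta})\big)\qquad\text{for}\qquad (\ln n)^2/n\le\delta\le n .
\]
For instance, it is $O(n)$ if the thresholds are equal, and $\exp(\Theta(\sqrt n))$ if they may differ by one percent.

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:upper} gives a convex Lyapunov function for the unit-step dynamics and derives the upper bound. The function applies to any sequence of undirected graphs all of whose edges are long. Section~\ref{sec:lower} constructs the matching lower bound. Section~\ref{sec:step} shows that, for fixed $\delta$, the slowdown is specific to the unit step size. Section~\ref{sec:conclusion} lists some open questions.

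\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and use bold symbols for vectors. The entries of $\z\in\mathbb{R}^n$ in nonincreasing order are $z_{[1]}\ge\cdots\ge z_{[n]}$, and the \emph{spread} of $\z$ is $D(\z)=z_{[1]}-z_{[n]}$. For a nonempty set $U\subseteq[n]$, we let $\bar z_U=\frac1{|U|}\sum_{i\in U}z_i$. A maximum over the empty set is $0$.

\section{Problem Formulation}\label{sec:model}

Consider $n\ge2$ agents and thresholds $\epsilon_{ij}=\epsilon_{ji}>0$, $i\ne j$, whose smallest and largest values are $\emin$ and $\emax$. The state of agent $i$ at time $k$ is $x_i^k\in\mathbb{R}$, and the complement HK dynamics are
\begin{equation}\label{eq:dyn}
x_i^{k+1}=\frac{x_i^k+\sum_{j\in N_i(\x^k)}x_j^k}{1+|N_i(\x^k)|},\qquad
N_i(\x)=\{j\ne i:|x_i-x_j|>\epsilon_{ij}\}.
\end{equation}
The sets $N_i(\x^k)$ define an undirected graph $\mathcal{G}_k$. An agent is \emph{active} if it has a neighbor. A highest active agent always moves down, so a state is an equilibrium exactly when its graph has no edges.

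\begin{definition}
The \emph{freezing time} of \eqref{eq:dyn} is the first $k$ for which $\mathcal{G}_k$ has no edges. For $\delta\ge0$ and $R\ge1$, let $T(n,\delta,R)$ be the supremum of the freezing time over all thresholds and initial states with
\[
\emax\le(1+\delta)\emin,\qquad D(\x^0)\le R\,\emax .
\]
\end{definition}

The function $T$ is nondecreasing in $\delta$ and $R$. The dynamics commute with translations of the states and with a common rescaling of the states and thresholds. No agent ever leaves the convex hull of the initial states. Throughout the paper we set
\[
s:=\max\{1,\sqrt{n\delta}\}.
\]

\section{Upper Bound Using a Rank-Weighted Lyapunov Function}\label{sec:upper}

Suppose that $m$ agents at a common height attract a much larger group from below. The number of high agents then grows. However, the newcomers include their own states in their averages, so they stop short by at least $\emin/(m+1)$. For small $m$ this loss of height is substantial. For large $m$ we need a potential that hardly notices the growth in number. This suggests, for $\theta>0$ and $\lambda:=4/\theta$, the function
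\[
\Psi(\z):=(1-e^{-\theta})\sum_{r=1}^n e^{-\theta(r-1)}e^{\lambda z_{[r]}} .
\]
Let $\Omega\subseteq[n]$ contain each agent independently with probability $1-e^{-\theta}$. Conditioning on the first member of $\Omega$ in the sorted order gives
\begin{equation}\label{eq:max}
\Psi(\z)=\E\max_{i\in\Omega}e^{\lambda z_i}.
\end{equation}
In particular, $\Psi$ is convex and positive.

\begin{lemma}\label{lem:drift}
Let $\z,\z'\in\mathbb{R}^n$ agree outside a nonempty set $\mathcal{A}\subseteq[n]$. Suppose that for each $i\in\mathcal{A}$ there is a nonempty set $U\subseteq\mathcal{A}$, depending on $i$, such that
\begin{equation}\label{eq:loss}
z_i'\le\bar z_U-\frac1{2|U|}.
\end{equation}
Then
\[
\Psi(\z)-\Psi(\z')\ge\frac{\exp(\lambda\max_{i\in\mathcal{A}}z_i-\theta n)}{(1+1/\theta)(1+\theta n)} .
\]
\end{lemma}

\begin{proof}
Two applications of $e^u\ge1+u$ give
\begin{equation}\label{eq:elem}
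1-e^{-u}\ge(1+1/u)^{-1}\ge e^{-1/u},\qquad u>0 .
\end{equation}
Let $Z=\max_{i\in\Omega\cap\mathcal{A}}e^{\lambda z_i}$ and $W=\max_{i\in\Omega\setminus\mathcal{A}}e^{\lambda z_i}$. These random variables are independent. Choose $i\in\mathcal{A}$ with the largest $z_i'$, let $U$ be its set in \eqref{eq:loss}, and put $b=e^{\lambda z_i'}$ and $m=|U|$.

Given that $\Omega\cap U\neq\emptyset$, a uniformly chosen member of $\Omega\cap U$ is uniform on $U$, by symmetry. Using Jensen's inequality, \eqref{eq:loss} and \eqref{eq:elem}, we obtain
\[
\E Z\ge(1-e^{-\theta m})\frac1m\sum_{j\in U}e^{\lambda z_j}
\ge e^{-1/(\theta m)}\,e^{\lambda/(2m)}\,b
=e^{1/(\theta m)}\,b\ge e^{1/(\theta n)}\,b .
\]
By \eqref{eq:max}, we have $\Psi(\z')\le\E\max\{W,b\}$. By independence and Jensen's inequality, $\Psi(\z)=\E\max\{W,Z\}\ge\E\max\{W,\E Z\}$. The difference $\max\{W,\E Z\}-\max\{W,b\}$ is nonnegative, and it equals $\E Z-b$ when $W=0$. That event has probability at least $e^{-\theta n}$. Therefore
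\[
\Psi(\z)-\Psi(\z')\ge e^{-\theta n}(\E Z-b)\ge e^{-\theta n}\big(1-e^{-1/(\theta n)}\big)\E Z .
\]
Finally, $\E Z\ge(1-e^{-\theta})\exp(\lambda\max_{i\in\mathcal{A}}z_i)$, and the first inequality in \eqref{eq:elem} gives the result.
\end{proof}

\begin{theorem}\label{thm:lyap}
Let the agents repeatedly average their own states with those of their neighbors in undirected graphs $\mathcal{G}_k$. Assume that $|x_i^k-x_j^k|>1$ for every edge $\{i,j\}$ of $\mathcal{G}_k$. Then, for every $\theta>0$, we have $\Psi(\x^{k+1})<\Psi(\x^k)$ whenever $\mathcal{G}_k$ has an edge. If $D(\x^0)\le1+\delta$ with $0\le\delta\le n$, then at most $4ne^{4s}$ of the graphs have an edge.
\end{theorem}

\begin{proof}
Fix a time at which the set $\mathcal{A}$ of active agents is nonempty, and write $\x,\x'$ for the states before and after the step. Let $i\in\mathcal{A}$, and let $B$ consist of $i$ and its neighbors. Since the graph is undirected, $B\subseteq\mathcal{A}$. If $i$ has neighbors above it, let $U$ be the set of those neighbors. Otherwise let $U=\{i\}$. In both cases $B\setminus U$ is nonempty, and each of its members lies more than $1$ below every member of $U$. Hence
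\[
x_i'=\bar x_B\le\bar x_U-\frac{|B\setminus U|}{|B|}\le\bar x_U-\frac1{|U|+1}\le\bar x_U-\frac1{2|U|}.
\]
Thus Lemma~\ref{lem:drift} applies, and $\Psi$ decreases strictly.

Now translate the states into $[0,1+\delta]$. Then $\Psi(\x^0)\le e^{\lambda(1+\delta)}$, and the highest active agent always lies above $1$. By Lemma~\ref{lem:drift}, the number of graphs with an edge is at most
\begin{equation}\label{eq:count}
(1+1/\theta)(1+\theta n)\exp(4\delta/\theta+\theta n).
\end{equation}
Take $\theta=2s/n$. Since $n\delta\le s^2$, the exponent is at most $4s$. Since $1\le s\le n$ and $n\ge2$, the prefactor $1+n+\frac n{2s}+2s$ is at most $4n$.
\end{proof}

A large initial spread costs only an additive term.

\begin{theorem}\label{thm:upper}
For $0\le\delta\le n$ and $R\ge1$, we have $T(n,\delta,R)\le n\ln R+5ne^{4s}$.
\end{theorem}

\begin{proof}
Rescale so that $\emin=1$. Let $[a,b]$ be the convex hull of the current states, and let $D=b-a$. An agent with a neighbor at distance at least $g$ averages at most $n$ numbers in $[a,b]$, two of which differ by at least $g$. It therefore lands in $[a+g/n,\,b-g/n]$.

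If $D>2\emax$, every agent is a neighbor of an extreme agent at distance at least $D/2$. The next spread is then at most $(1-1/n)D$. So the spread is at most $2\emax$ after at most $n\ln R+1$ steps.

If $D>\emax$, the inactive agents lie in $[a,a+\emax]$ and the active agents land in $[a,b-1/n]$. The next spread is then at most $\max\{\emax,D-1/n\}$. So the spread is at most $\emax\le1+\delta$ after at most $n(1+\delta)+1$ further steps.

From that time on, Theorem~\ref{thm:lyap} allows at most $4ne^{4s}$ steps. It remains to note that $n(1+\delta)+2\le n(2+s^2)\le ne^{4s}$.
\end{proof}

\begin{example}
Let $n\ge8$ and let all thresholds equal $\epsilon$. Place two clusters of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ agents at distance $R\epsilon$. As long as their distance exceeds $\epsilon$, the clusters cross at every step, and the distance is multiplied by
\[
1-\frac1{\lfloor n/2\rfloor+1}-\frac1{\lceil n/2\rceil+1}\ge1-\frac4n\ge e^{-6/n}.
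\]
Hence $T(n,0,R)\ge\frac n6\ln R$. Together with Theorem~\ref{thm:upper}, this gives $T(n,\delta,R)=\Theta(n\ln R)$ for $R\ge2$ and $\delta\le1/n$.
\end{example}

\begin{remark}\label{rem:vector}
Lemma~\ref{lem:drift} also gives a bound for states in a Euclidean space of any dimension. Let $\emin=1$, let the initial diameter be $D\in[1,\sqrt n]$, and put $z_i^k=\|x_i^k-x_1^0\|^2\in[0,D^2]$. If $B$ consists of an active agent $i$ and its neighbors, then
\[
z_i^{k+1}=\bar z^k_B-\frac1{|B|}\sum_{j\in B}\|x_j^k-x_i^{k+1}\|^2\le\bar z^k_B-\frac1{2|B|},
\]
because two members of $B$ are more than $1$ apart. Thus \eqref{eq:count} holds with $D^2$ in place of $\delta$, and the freezing time is at most $4n\exp(4D\sqrt n)$.
\end{remark}

\section{Lower Bound Using a Binary Counter}\label{sec:lower}

In this section we show that the exponent in Theorem~\ref{thm:upper} has the right order. A \emph{pacemaker} emits a pulse every four steps. The pulses enter a chain of \emph{dividers}, each of which passes on every second pulse. The system keeps running at least until the last divider has received two pulses. A pulse has height $K$, while a divider uses $O(K)$ agents and adds only $O(1)$ to the spread. Thus $L$ dividers need $n=O(KL)$ and $\delta=O(L/K)$, which allows $L$ to be of order $\sqrt{n\delta}$.

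\begin{theorem}\label{thm:counter}
Let $K$ and $L$ be positive integers with $K\equiv30\pmod{60}$, and let $n\ge2(K+2)(7L+3)$. There is an instance of \eqref{eq:dyn} with $n$ agents and five distinct threshold values such that
\[
\emin=K-\tfrac32,\qquad \emax=K+7+70L,\qquad D(\x^0)\le\emax,
\]
and the freezing time is at least $2^{L+2}$. The same lower bound holds if each initial state and each threshold is changed by at most $1/8$, keeping $\epsilon_{ij}=\epsilon_{ji}$.
\end{theorem}

\subsection{Cells and Links}

A \emph{cell} is a set of $K+2$ agents indexed by the integers modulo $K+2$. They share one state, called the \emph{value} of the cell. A \emph{link} of degree $r\le K+2$ and threshold $\eta$ between two cells assigns the threshold $\eta$ to agent $a$ of the first cell and agent $a+b$ of the second, for all $a$ and all $0\le b<r$. The \emph{gap} of the link is the distance between the two values, and the link is \emph{active} when its gap exceeds $\eta$. Each agent of either cell then has exactly $r$ neighbors in the other.

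Two kinds of links also have a \emph{second tier} $(\eta',r')$, with $\eta'>\eta$ and $r\le r'\le K+2$. This assigns the threshold $\eta'$ to the pairs with $r\le b<r'$, so the degree becomes $r'$ when the gap exceeds $\eta'$. Every pair of agents not covered by a link receives the threshold $\emax=K+7+70L$. We will check that this exceeds the spread, so such pairs are never neighbors.

All agents of a cell compute the same average, so the cell continues to have a single value. Every update below follows from two rules.
\begin{enumerate}
\item[(R1)] An agent at $a$ whose $r$ neighbors are all at $b$ moves to $b+(a-b)/(r+1)$. We call $|a-b|/(r+1)$ the \emph{shortfall}.
\item[(R2)] The destination of an agent does not change if it is given further neighbors that lie exactly at that destination.
\end{enumerate}
Rule (R2) lets one cell move another without being affected by it, even though the network is undirected.

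Write $K=20d+10$, where $d\ge1$ is an integer, and set
\begin{equation}\label{eq:const}
\alpha=\frac{K+5}{2d},\quad \beta=\frac{K+5}{2d+2},\quad \Delta=7+\alpha+\beta,\quad v_0=-7-\alpha,\quad v_1=K+5-\Delta .
\end{equation}
Then $10<\alpha\le17.5$, $0<\beta<10$, and $\Delta<35$. Table~\ref{tab:links} lists all the links. Their degrees are positive integers not exceeding $K+2$, because $K\equiv30\pmod{60}$.

\begin{table}[ht]
\centering
\caption{The links of a divider (top) and of the pacemaker (bottom).}\label{tab:links}
\smallskip
$\begin{array}{l|cc|c}
\text{link}&\text{threshold}&\text{degree}&\text{second tier}\\\hline
AP,\ YP&K+2&K/3&\\
PS,\ SQ&K+2&K+2&\\
PQ&K-3/2&K/5-1&(K+1/2,\ (K-2)/4)\\
AY&K-3/2&K/2&\\
AQ&K-3/2&K/2-1&\\
QV,\ QV'&K+4+\alpha&d&\\
VA^+,\ V'A^+&K+2&2d+1&\\\hline
JJ^*&K-3/2&K/2-1&(K+1/2,\ K/2)\\
JC,\ JC'&K-3/2&K-1&\\
CC'&K-3/2&K-2&\\
CA_1,\ C'A_1&K+1/2&K&
\end{array}$
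\end{table}

\subsection{The Divider}

A divider has seven cells $A,Y,P,S,Q,V,V'$, where $V$ and $V'$ always have the same value. Its input cell is $A$, and $A^+$ denotes the input cell of the next divider. We call $VA^+$ and $V'A^+$ the \emph{output links}. The other links in the top part of Table~\ref{tab:links} are \emph{internal}.

Table~\ref{tab:div} shows the eight states of a divider. Rows 0 and 4 are its resting states. A pulse raises $A$ from $0$ to $K$, which turns row 0 into row 1 and row 4 into row 5. The cells $P$ and $Q$ act as gates that are open when low. The first pulse passes through $P$ and is stored in $S$, after which $Y$ closes $P$, and $Q$ opens. The second pulse recharges $Y$ and leaves through $Q$, after which $S$ closes $Q$, and $P$ opens. The cells $V,V'$ restore the height of the outgoing pulse to exactly $K$.

\begin{table}[ht]
\centering
\caption{The values of a divider (top) and the gaps of its internal links (bottom). The gaps of active links are boxed.}\label{tab:div}
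\smallskip\small
$\begin{array}{c|cccccc}
\text{row}&A&Y&P&S&Q&V,V'\\\hline
0&0&K-2&-3&-6&K-5&v_0\\
1&K&K-2&-3&-6&K-5&v_0\\
2&0&K-2&K-3&-6&K-5&v_0\\
3&0&K-2&-5&K-4&K-5&v_0\\
4&0&-2&K-5&K-4&0&v_0\\
5&K&-2&K-5&K-4&0&v_0\\
6&0&K-2&K-5&K-4&K-2&v_0\\
7&0&K-2&K-5&K-4&-7&v_1
\end{array}$

\bigskip
$\begin{array}{c|cccccccc}
\text{row}&AP&PS&YP&PQ&AY&AQ&SQ&QV,QV'\\\hline
0&3&3&K+1&K-2&K-2&K-5&K+1&K+2+\alpha\\
1&\boxed{K+3}&3&K+1&K-2&2&5&K+1&K+2+\alpha\\
2&K-3&\boxed{K+3}&1&2&K-2&K-5&K+1&K+2+\alpha\\
3&5&K+1&\boxed{K+3}&\boxed{K}&K-2&K-5&1&K+2+\alpha\\
4&K-5&1&K-3&K-5&2&0&K-4&7+\alpha\\
5&5&1&K-3&K-5&\boxed{K+2}&\boxed{K}&K-4&7+\alpha\\
6&K-5&1&3&3&K-2&K-2&2&\boxed{K+5+\alpha}\\
7&K-5&1&3&\boxed{K+2}&K-2&7&\boxed{K+3}&K+5-\alpha-\beta
\end{array}$
\end{table}

\begin{lemma}\label{lem:div}
Suppose that a divider is in a row of Table~\ref{tab:div}. Suppose also that $A^+\in\{-\Delta,K-\Delta\}$, with $A^+=-\Delta$ in row 7.
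\begin{enumerate}
\item[(i)] In rows 0 and 4, no internal link is active. The output links are active exactly in row 7.
\item[(ii)] If no link from outside the divider to $A$ is active, one step advances the other rows according to $1\to2\to3\to4$ and $5\to6\to7\to0$.
\item[(iii)] In row 7, if $A^+$ has no active links other than these output links, it moves to $K-\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Comparing the gaps in Table~\ref{tab:div} with Table~\ref{tab:links} shows that the active internal links are exactly the boxed ones. The second tier of $PQ$ is used only in row 7. In rows 0--6 the output links have gap $\beta$ or $K-\beta$, and in row 7 they have gap $K+5$. This proves (i). We now compute the six transitions.

\smallskip\noindent
\emph{Row 1.} The link $AP$ has shortfall $(K+3)/(K/3+1)=3$. So $A$ moves to $0$ and $P$ to $K-3$.

\smallskip\noindent
\emph{Row 2.} The link $PS$ has shortfall $1$. So $P$ moves to $-5$ and $S$ to $K-4$.

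\smallskip\noindent
\emph{Row 3.} The link $YP$ has shortfall $3$. On its own it sends $Y$ to $-2$ and $P$ to $K-5$. Since $Q=K-5$, the link $PQ$ does not affect $P$, by (R2). Its shortfall is $K/(K/5)=5$, so $Q$ moves to $0$.

\smallskip\noindent
\emph{Row 5.} The link $AY$ has shortfall $(K+2)/(K/2+1)=2$. On its own it sends $A$ to $0$ and $Y$ to $K-2$. Since $Q=0$, the link $AQ$ does not affect $A$. Its shortfall is $K/(K/2)=2$, so $Q$ moves to $K-2$.

\smallskip\noindent
\emph{Row 6.} The active gap is $K+5+\alpha=(2d+1)\alpha=(d+1)(\alpha+\beta)$. An agent of $Q$ has $2d$ neighbors, so it moves to $v_0+\alpha=-7$. An agent of $V$ or $V'$ has $d$ neighbors, so it moves to $K-2-\alpha-\beta=v_1$.

\smallskip\noindent
\emph{Row 7.} The link $SQ$ has shortfall $1$. On its own it sends $S$ to $-6$ and $Q$ to $K-5$. Since $P=K-5$, the link $PQ$ does not affect $Q$. Its shortfall is $(K+2)/((K+2)/4)=4$, so $P$ moves to $-3$. An agent of $V$ or $V'$ has $2d+1$ neighbors at distance $K+5$, so it moves to $-\Delta+\beta=v_0$. This completes (ii).

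\smallskip
For (iii), an agent of $A^+$ has $4d+2$ neighbors at distance $K+5=5(4d+3)$. It moves to $v_1-5=K-\Delta$.
\end{proof}

\subsection{The Pacemaker}

The pacemaker has three cells $J,C,C'$, and it feeds the input cell $A_1$ of the first divider. It draws its pulses from a mirror image of the whole system. Every cell $X$ has a twin $X^*$ with initial value $K+6-X$, and the twins are linked among themselves in the same way as the originals. The only link between the two halves is $JJ^*$. Reflection preserves gaps and commutes with averaging, so $X^*=K+6-X$ at all times. It therefore suffices to follow the unstarred cells.

\begin{table}[ht]
\centering
\caption{The values of the pacemaker (top) and the gaps of its links (bottom).}\label{tab:pace}
\smallskip\small
$\begin{array}{c|ccccc}
\text{phase}&J^*&J&C&C'&A_1\\\hline
0&4&K+2&2&K&0\\
1&K+3&3&K+1&K&0\\
2&5&K+1&1&K&K\\
3&K+4&2&K&2&0
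\end{array}$

\bigskip
$\begin{array}{c|cccccc}
\text{phase}&JJ^*&JC&JC'&CC'&CA_1&C'A_1\\\hline
0&K-2&\boxed{K}&2&K-2&2&K\\
1&\boxed{K}&K-2&K-3&1&\boxed{K+1}&K\\
2&K-4&\boxed{K}&1&\boxed{K-1}&K-1&0\\
3&\boxed{K+2}&K-2&0&K-2&K&2
\end{array}$
\end{table}

\begin{lemma}\label{lem:pace}
Suppose that the values are those of one phase in Table~\ref{tab:pace}. Then the active links among those shown are exactly the boxed ones. One step takes $J,C,C'$ to the next phase, where phase 3 is followed by phase 0 with $C$ and $C'$ interchanged. In phase 1, if $A_1$ has no other active link, it moves to $K$.
\end{lemma}

\begin{proof}
The first claim follows from Table~\ref{tab:links}. The second tier of $JJ^*$ is used only in phase 3. The shortfall is $2$ on $JJ^*$ in both phases 1 and 3, and it is $1$ on every other active link.

In phase 0, $J$ moves to $3$ and $C$ to $K+1$. In phase 1, $J$ moves to $K+1$, $C$ to $1$, and $A_1$ to $K$. In phase 2, the link $JC$ on its own sends $J$ to $2$ and $C$ to $K$. Since $C'=K$, the link $CC'$ does not affect $C$, and it sends $C'$ to $2$. In phase 3, $J$ moves to $K+2$.
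\end{proof}

Since $C$ and $C'$ have identical links, the lemma also holds with their roles interchanged.

\subsection{Assembling the Counter}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Take the pacemaker, dividers $1,\ldots,L$, and their twins. The values of divider $\ell$ are those of Table~\ref{tab:div} minus $(\ell-1)\Delta$, and divider $L$ has no output links. Start the pacemaker in phase 0 and every divider in row 0. This uses $2(K+2)(7L+3)$ agents. Any remaining agents are placed at $0$ and belong to no link.

The unstarred initial values lie in $(-L\Delta,K+2]$, so their twins lie in $[4,K+6+L\Delta)$. Hence, at all times, the spread is less than $K+6+70L=\emax-1$, and only links create edges. The five thresholds are $K-\frac32$, $K+\frac12$, $K+2$, $K+4+\alpha$ and $\emax$.

For $m\ge1$, define the pulse times $\tau_\ell(m)=2^{\ell+1}m+3\ell-5$. They satisfy
\begin{equation}\label{eq:times}
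\tau_1(m)=4m-2,\qquad\tau_{\ell+1}(m)=\tau_\ell(2m)+3,\qquad\tau_\ell(m+1)-\tau_\ell(m)\ge4 .
\end{equation}
Let $k^*=\tau_L(2)+2\ge2^{L+2}$. We claim that the following description holds at every time $k\le k^*$.
\begin{itemize}
\item The pacemaker is in phase $k\bmod4$, up to interchanging $C$ and $C'$.
\item At times $\tau_\ell(m)$, $\tau_\ell(m)+1$, $\tau_\ell(m)+2$, divider $\ell$ is in rows $1,2,3$ if $m$ is odd, and in rows $5,6,7$ if $m$ is even.
\item At all other times, divider $\ell$ is in row 0 if an even number of its pulse times have passed, and in row 4 otherwise.
\end{itemize}
This is true at $k=0$. Assume it at a time $k<k^*$. The input cell of a divider is raised exactly at its pulse times. In particular, $A_1$ has the value required by Table~\ref{tab:pace}. By \eqref{eq:times}, a divider $\ell<L$ is in row 7 exactly at the times $\tau_{\ell+1}(m)-1$, and the pacemaker is in phase 1 exactly at the times $\tau_1(m)-1$. Divider $L$ is not in row 7 before time $k^*$, so its missing output links play no role.

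Pulse times are at least four apart, so one step before a pulse time the receiving divider is in row 0 or row 4. Thus the hypothesis on $A^+$ in Lemma~\ref{lem:div} holds. By Lemmas~\ref{lem:div}(i) and~\ref{lem:pace}, a link from outside a divider to its input cell is active exactly when $k+1$ is one of its pulse times. In that case the divider has no active internal or output link. Its input cell rises by $K$, by Lemma~\ref{lem:div}(iii) or Lemma~\ref{lem:pace}, and it enters row 1 or row 5. Every other divider rests or advances as in Lemma~\ref{lem:div}, and the pacemaker advances by Lemma~\ref{lem:pace}. This proves the claim at time $k+1$.

The pacemaker has an active link in every phase, so the freezing time exceeds $k^*$.

Finally, by the tables and the output gaps computed in Lemma~\ref{lem:div}, every distance $|x_i^k-x_j^k|$ with $k\le k^*$ differs from $\epsilon_{ij}$ by at least $1/2$. Consider a perturbed instance whose states at time $k\le k^*$ are within $1/8$ of the original ones. Its distances change by at most $1/4$ and its thresholds by at most $1/8$, so it has the same graph. Both instances then apply the same stochastic matrix, and their states remain within $1/8$. By induction, their graphs agree up to time $k^*$.
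\end{proof}

\begin{example}
Take $K=30$ and $n=448L+192$. Each cell has $32$ agents and is linked to at most five other cells. Thus the freezing time can be $2^{\Omega(n)}$ with $\delta=O(n)$, even when all the networks are subgraphs of one graph of maximum degree at most $160$.
\end{example}

We can now combine the two bounds.

\begin{theorem}\label{thm:main}
If $\delta\le n$, $\sqrt{n\delta}\ge1400$ and $R\ge1$, then
\[
2^{\sqrt{n\delta}/1400}\le T(n,\delta,R)\le n\ln R+5n\,e^{4\sqrt{n\delta}} .
\]
Moreover, for every fixed $R\ge1$ the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] $\ln T(n,\delta,R)=\Theta(\sqrt{n\delta})$, uniformly for $(\ln n)^2/n\le\delta\le n$.
\item[(ii)] For any sequence $\delta_n\ge0$, the time $T(n,\delta_n,R)$ is bounded by a polynomial in $n$ if and only if $\delta_n=O((\ln n)^2/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $L=\lfloor\sqrt{n\delta}/1400\rfloor\ge1$. Since $n/\delta\ge1$, there is an integer $K\equiv30\pmod{60}$ with $2\sqrt{n/\delta}\le K\le62\sqrt{n/\delta}$. Using $K\ge30$, we get
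\[
2(K+2)(7L+3)\le22KL\le n,\qquad
\frac{K+7+70L}{K-3/2}\le1+\frac{83L}K\le1+\delta .
\]
Theorem~\ref{thm:counter} now gives $T(n,\delta,R)\ge2^{L+2}\ge2^{\sqrt{n\delta}/1400}$.

In the range of (i) we have $\ln n\le\sqrt{n\delta}$, so the logarithms of the two bounds have the same order. For (ii), if $\delta_n=O((\ln n)^2/n)$, then $s=O(\ln n)$ and the bound of Theorem~\ref{thm:upper} is polynomial. Conversely, suppose that $T(n,\delta_n,R)$ is polynomially bounded. By monotonicity, so is $T(n,\min\{\delta_n,n\},R)$. The lower bound then forces $n\min\{\delta_n,n\}=O((\ln n)^2)$, and hence $\delta_n=O((\ln n)^2/n)$.
\end{proof}

\section{Polynomial Freezing Using Smaller Step Sizes}\label{sec:step}

The dynamics \eqref{eq:dyn} are the case $t=1$ of the quasi-Newton iteration in \cite[Example 6]{etesami},
\begin{equation}\label{eq:damped}
x_i^{k+1}=x_i^k+\frac t{1+|N_i(\x^k)|}\sum_{j\in N_i(\x^k)}(x_j^k-x_i^k).
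\end{equation}
Replacing the coefficient of the sum by $1/n$ gives a subgradient iteration for $\Phi$. For fixed $\delta$, neither a fixed $t<1$ nor the subgradient step can reproduce the behavior of the counter.

\begin{theorem}\label{thm:damped}
Suppose that $D(\x^0)\le(1+\delta)\emin$. For $t\in(0,1)$, the dynamics \eqref{eq:damped} freeze within $(2n)^{1+\delta/\gamma}$ steps, where $\gamma=\min\{t/2,1-t\}$. The subgradient iteration with step size $1/n$ freezes within $n^2(1+\delta)^2/4$ steps.
\end{theorem}

\begin{proof}
Let $\emin=1$ and translate the states into $[0,1+\delta]$, an interval that \eqref{eq:damped} preserves. Consider a step before freezing, and let $a>1$ be the highest state of an active agent. An active agent with $x_i\ge a-1$ has all its neighbors below $x_i-1$, so it moves down by at least $t/2$. An active agent with $x_i<a-1$ lands below $(1-t)(a-1)+ta=a-(1-t)$. So every active agent lands at or below $a-\gamma$.

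Put $\mu=\ln(2n)/\gamma$. The active agents contribute at least $e^{\mu a}$ to $\sum_ie^{\mu x_i}$ before the step, and at most $ne^{\mu(a-\gamma)}=e^{\mu a}/2$ after it. The sum therefore drops by at least $e^\mu/2$. Initially it is at most $ne^{\mu(1+\delta)}$, which gives the first bound.

The second bound follows from the standard variance argument for doubly stochastic averaging \cite{noot}. Translate the states so that $\|\x^0\|^2\le n(1+\delta)^2/4$. The iteration is $\x^{k+1}=(I-\mathcal{L}_k/n)\x^k$, where the Laplacian $\mathcal{L}_k$ of $\mathcal{G}_k$ has its eigenvalues in $[0,n]$. Hence
\[
\|\x^{k+1}\|^2\le\|\x^k\|^2-\tfrac1n(\x^k)^T\mathcal{L}_k\x^k\le\|\x^k\|^2-\tfrac1n
\]
whenever $\mathcal{G}_k$ has an edge.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We studied the scalar complement HK dynamics with symmetric thresholds and initial spread at most a fixed multiple of the largest threshold. For $(\ln n)^2/n\le\delta\le n$, the worst-case freezing time is $\exp(\Theta(\sqrt{n\delta}))$. Both bounds reflect the same tradeoff. A group of $m$ agents can pass its position on to a larger group, but doing so costs a height of order $\emin/m$. The Lyapunov function limits how often this can be exploited, and the counter shows that fixed thresholds can organize it without any outside schedule.

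Several questions remain open. We have not optimized the constants in the exponent, and we do not know its order for $\delta\gg n$. For vector states and bounded $D/\emin$, Remark~\ref{rem:vector} gives $\exp(O(\sqrt n))$, but not the dependence on small $\delta$. Finally, the counter uses four thresholds on its links. We do not know whether the freezing time is polynomial when a single threshold is used on the edges of a fixed graph and the other pairs never interact.

\end{document}
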